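\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\title{Polynomial sample complexity of stochastic approximation schemes with semialgebraic set-valued maps and Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study stochastic approximation schemes whose drift is a semialgebraic Marchaud map and whose noise is a martingale difference sequence bounded linearly in the state. We prove that a continuous semialgebraic Lyapunov function, in the purely qualitative sense of Bena\"im, Hofbauer and Sorin, already forces polynomial rates. When started strictly inside a compact sublevel set and run with a suitable constant step size for $\mathrm{poly}(1/\epsilon)$ iterations, the scheme spends, with high probability, all but a fraction $\epsilon$ of them within distance $\epsilon$ of the target set. For step sizes $n^{-\alpha}$ with $0<\alpha<1$, and under the usual Sard-type condition, almost every bounded sample path approaches the target set at a polynomial rate. The exponents depend on the data and are not explicit. No continuity, monotonicity or gradient structure is required of the drift. As an application, fictitious play closes the duality gap at a polynomial rate in every continuous concave-convex semialgebraic game on compact convex sets. We also show that the Lyapunov function cannot be replaced by exponential stability: for globally exponentially stable semialgebraic mean fields on $\R^6$, the worst-case error can vanish arbitrarily slowly with the step size.
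\end{abstract}

\section{Introduction}
\label{intro}
Many procedures in optimization, game theory and learning look for a zero of a map $f:\R^d\to\R^d$ that can only be observed with noise. They do so through the recursion
\begin{equation*}
X_{n+1}-X_n-a(n)M_{n+1}=a(n)f(X_n),
\end{equation*}
where $a(n)$ is a step size and $M_{n+1}$ is the observation error. If $f$ is Lipschitz continuous, Gronwall's inequality compares the iterates with the solutions of $\dot x=f(x)$. This comparison is quantitative. It yields bounds on the lock-in probability and on the number of samples needed for a given accuracy (see \cite{borkarlkp} and \cite[Ch.~4]{borkartxt}). An extensive finite-time theory is now available for such drifts; see the survey \cite{chenmag}, and \cite{nguyenmag} for nonsmooth Lyapunov functions.

Drifts built from best responses, signs or subgradients are not continuous. Bena\"im, Hofbauer and Sorin \cite{bhs} treated them by replacing $f$ with a set-valued map $F$, and the differential equation with the differential inclusion (DI)
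\begin{equation}
\label{di}
\frac{dx}{dt}\in F(x).
\end{equation}
In most uses of their theory one exhibits a function that decreases along the solutions of \eqref{di} outside a target set, and concludes that bounded iterates converge to this set. The passage from the DI to the iterates rests on a compactness argument and gives no rate. Yaji and Bhatnagar \cite{yb} proved a lock-in probability bound in this setting and used it to stabilize the scheme by resetting. They approximate $F$ from above by locally Lipschitz maps. The approximation is again selected by compactness, so the dependence of their constants on the accuracy is unknown. They name sample complexity as a direction for further work.

Rates for discontinuous drifts are known under additional structure. A one-sided Lipschitz condition restores Gronwall's inequality \cite{gastgaujal}. Robinson's proof of convergence of fictitious play in matrix games \cite{robinson} gives a polynomial rate, as observed by Shapiro \cite{shapiro}. For the subgradient method, weakly convex functions are treated in \cite{davisdrus}. For semialgebraic functions, convergence was proved in \cite{ddkl}, the effect of an additive bias was quantified in \cite{blmp}, and the diameter of the sequence of iterates was estimated in \cite{laisong}. The work closest to ours is that of Chzhen and Schechtman \cite{chzhen}, who obtain rates for subgradient descent on semialgebraic functions by following the iterates across strata. These arguments use the particular form of the drift, and where they apply they can give more explicit information than ours.

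In this paper we show that no particular form is needed. If the drift and the Lyapunov function are semialgebraic, the qualitative hypotheses of \cite{bhs} imply polynomial rates.

\subsection{Contributions and organization of the paper}
Let $F$ be a semialgebraic Marchaud map and let the noise satisfy the same bound as in \cite{yb}. Let $V$ be a continuous semialgebraic function that does not increase along solutions of \eqref{di} and decreases strictly outside a set $\Lambda$. We assume no rate of decrease, and $V$ need not be Lipschitz. The precise assumptions are in section \ref{recass} and the main results are in section \ref{mr}.

We first prove that, from strictly inside a compact sublevel set of $V$, polynomially many samples suffice to get within $\epsilon$ of $\Lambda$. If $V(\Lambda)$ has empty interior and $a(n)=a_0(n+1)^{-\alpha}$ with $0<\alpha<1$, we prove that for some $\beta>0$,
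\begin{equation*}
\dist(X_n,\Lambda)=O(n^{-\beta})\quad\text{almost surely on }\{\textstyle\sup_n\|X_n\|<\infty\}.
\end{equation*}
For an attracting set certified by such a $V$, we obtain a lock-in bound that comes with a rate. If $V\geq0$ decays exponentially along solutions, then $V(X_n)$ decays polynomially for $\alpha=1$ as well, and in this case $V$ may be locally Lipschitz instead of semialgebraic. Section \ref{appl} applies these results to stabilization, to fictitious play and to subgradient methods.

The proofs rest on two deterministic theorems, established in section \ref{det}. The first says that an approximate solution of a semialgebraic DI can be replaced by pieces of exact solutions in such a way that the \emph{sum} of all mismatches is polynomially small. The second turns qualitative decrease of $V$ into a {\L}ojasiewicz-type inequality for approximate solutions, although the flow itself need not be semialgebraic. Both come from one observation: between two close visits to a stratum, the average velocity is almost tangent to the stratum and almost belongs to $F$, whatever happened in between. The induction is modelled on Robinson's \cite{robinson}, with strata in place of submatrices. Velocities tangent to strata play a similar role in optimal control \cite{bressanhong}, and stratifications are central to \cite{ddkl,laisong,chzhen}.

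The noise is handled in section \ref{prob}. In section \ref{counter} we construct globally exponentially stable semialgebraic mean fields for which no prescribed rate holds. Section \ref{concl} lists some open questions.

\section{Recursion and assumptions}
\label{recass}
We write $U$ for the closed unit ball and $\co$ for the convex hull, and set $\dist(x,\emptyset)=\infty$. A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities with real coefficients. A map, single-valued or not, is semialgebraic if its graph is. The facts (S1)--(S4) that we use about such sets are listed in Appendix \ref{sa}.

Let $\{X_n\}_{n\geq0}$ be $\R^d$-valued random variables, adapted to a filtration $\{\mathscr{F}_n\}$, such that
\begin{equation}
\label{rec}
X_{n+1}-X_n-a(n)M_{n+1}\in a(n)F(X_n),\qquad n\geq0.
\end{equation}
Put $t(n):=\sum_{k<n}a(k)$. We use the following assumptions.
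\begin{itemize}
\item[(A1)] The map $F$ has the following properties:
\begin{itemize}
\item[(i)] $F(x)$ is nonempty, convex and compact for every $x\in\R^d$,
\item[(ii)] $F(x)\subseteq K(1+\|x\|)U$ for a constant $K>0$,
\item[(iii)] the graph of $F$ is closed,
\item[(iv)] $F$ is semialgebraic.
\end{itemize}
\item[(A2)] $a(n)=a_0(n+1)^{-\alpha}$, where $a_0>0$ and $0<\alpha\leq1$.
\item[(A3)] $\{M_n\}_{n\geq1}$ is a martingale difference sequence for $\{\mathscr{F}_n\}$, and $\|M_{n+1}\|\leq K(1+\|X_n\|)$ a.s.
\end{itemize}
Conditions (i)--(iii) define a Marchaud map, and they imply that $F$ is upper semicontinuous. No restriction is placed on the way the element of $F(X_n)$ is chosen, other than adaptedness. Under (A2), $t(n)$ is of order $n^{1-\alpha}$ if $\alpha<1$, and of order $\log n$ if $\alpha=1$.

A \emph{solution} is an absolutely continuous curve $\xi$, defined on an interval, with $\dot\xi(t)\in F(\xi(t))$ for almost every $t$.
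\begin{itemize}
\item[(A4)] $C\subseteq\R^d$ is a closed semialgebraic set, $V:C\to\R$ is continuous and semialgebraic, and $\Lambda\subseteq C$. For every $t>0$ and every solution $\xi:[0,t]\to C$ we have $V(\xi(t))\leq V(\xi(0))$, with strict inequality if $\xi(0)\notin\Lambda$.
\item[(A5)] For some $c\in\R$, the set $\mathcal{O}:=\{x\in C:V(x)\leq c\}$ is a compact subset of the interior of $C$.
\end{itemize}
For $C=\R^d$, (A4) says that $V$ is a semialgebraic Lyapunov function for $\Lambda$ in the sense of \cite{bhs}. Other choices of $C$ allow for local Lyapunov functions and for constrained state spaces. The set $\Lambda$ need not be semialgebraic.

\begin{remark}
Facts (S1)--(S4) hold in every polynomially bounded o-minimal structure on the real field \cite{vddm}. The results and proofs therefore remain valid with ``definable in such a structure'' in place of ``semialgebraic''. This covers globally subanalytic data.
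\end{remark}

\section{Sample complexity for stochastic recursive inclusions}
\subsection{Summary of the qualitative theory}
Suppose that $C=\R^d$ and that $V(\Lambda)$ has empty interior. By \cite[Thm.~3.6 and Prop.~3.27]{bhs}, $\dist(X_n,\Lambda)\to0$ almost surely when the iterates are bounded. Without boundedness, \cite[Thm.~3.2]{yb} gives the following for square summable steps. If $X_{n_0}$ lies in a suitable neighborhood of an attracting set and $n_0$ is large, the iterates converge to that set with probability at least $1-2d\exp(-\tilde K/\sum_{n\geq n_0}a(n)^2)$. Neither result assumes semialgebraicity, and neither says how fast the convergence is.

\subsection{Main results and their implications}
\label{mr}
The exponents and thresholds below depend only on the data named in the hypotheses. In particular they do not depend on the law of the noise or on the selections from $F$. The constants implicit in almost sure $O(\cdot)$ bounds may depend on the sample path.

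\begin{theorem}[Sample complexity]
\label{sc}
Assume (A1) and (A3)--(A5). There are $N_1,N_2\geq1$ and $\epsilon_1>0$ with the following property. Let $0<\epsilon\leq\epsilon_1$, let the step size be constant and equal to $\epsilon^{N_1}$, let $n:=\lceil\epsilon^{-N_2}\rceil$, and suppose that $X_0\in C$ and $V(X_0)\leq c-\epsilon$. Then, with probability at least $1-e^{-1/\epsilon}$, the iterates $X_0,\dots,X_n$ lie in $\mathcal{O}$ and
\begin{equation*}
\#\{k<n:\dist(X_k,\Lambda)>\epsilon\}\leq\epsilon n.
\end{equation*}
\end{theorem}

The next result concerns the last iterate. Let $\mathcal{B}$ be the event that the iterates are bounded and lie in $C$ from some index on.

\begin{theorem}[Rate of convergence]
\label{rate}
Assume (A1)--(A4), and suppose that $V(\Lambda)$ has empty interior. There is $\beta>0$ such that, almost surely on $\mathcal{B}$, $V(X_n)$ has a limit $V_\infty$ and
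\begin{equation*}
\dist(X_n,\Lambda)+|V(X_n)-V_\infty|=O\big(t(n)^{-\beta}\big).
\end{equation*}
\end{theorem}

\begin{theorem}[Lock-in with a rate]
\label{lock}
Assume (A1)--(A5). Suppose that $V\geq0$, that $A:=\{x\in C:V(x)=0\}$ is nonempty, and that $\bar\Lambda\cap\mathcal{O}\subseteq A$. Let $0<c'<c$ and $0<\alpha'<\alpha$. There are $B,\beta>0$ and $N_0\geq1$ such that for $n_0\geq N_0$, on the event $\{X_{n_0}\in C,\ V(X_{n_0})\leq c'\}$,
\begin{equation*}
\mathbb{P}\Big(\dist(X_n,A)\leq B\,(t(n)-t(n_0))^{-\beta}\ \text{for all }n>n_0\ \Big|\ \mathscr{F}_{n_0}\Big)\geq1-\exp\big(-n_0^{\alpha'}\big).
\end{equation*}
\end{theorem}

For $\alpha=1$ these two theorems give a power of $\log n$. This cannot be improved in general, as the drift $-x^3$ near $0\in\R$ shows. With exponential decay the rate is polynomial for $\alpha=1$ too.

\begin{theorem}[Exponential decay]
\label{expo}
Assume (A1)--(A3) and let $C$ be closed and semialgebraic. Let $V:C\to[0,\infty)$ be either locally Lipschitz, or continuous and semialgebraic. Suppose that for some $\gamma>0$, every solution $\xi:[0,t]\to C$ satisfies $V(\xi(t))\leq e^{-\gamma t}V(\xi(0))$. Then there is $\beta>0$ such that $V(X_n)=O(n^{-\beta})$ almost surely on $\mathcal{B}$.
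\end{theorem}

Some regularity of the Lyapunov function is indispensable.

\begin{theorem}[Exponential stability gives no rate]
\label{slow}
Let $\phi:(0,1)\to(0,\infty)$ satisfy $\phi(a)\to0$ as $a\to0$. There are a map $F$ on $\R^6$ satisfying (A1) and a constant $\mu$ such that:
\begin{itemize}
\item[(a)] every solution satisfies $\|\xi(t)\|\leq\mu e^{-t}\|\xi(0)\|$ for $t\geq0$;
\item[(b)] for arbitrarily small values of $a$, recursion \eqref{rec} with constant step size $a$ and no noise has a trajectory with $\phi(a)\leq\|X_n\|\leq1$ for all $n$.
\end{itemize}
\end{theorem}

We note three implications.
\begin{itemize}
\item[(1)] Exponential stability does give a rate if the flow is Lipschitz in the initial condition. Assume (A1)--(A3), and let $\Phi(t,x)$ be the set of points reached from $x$ at time $t$. Suppose that all solutions satisfy $\|\xi(t)\|\leq\mu e^{-2\gamma t}\|\xi(0)\|$. Suppose also that the maps $\Phi(t,\cdot)$, $0\leq t\leq1$, are uniformly Lipschitz for the Hausdorff metric. Define
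\begin{equation*}
V(x):=\sup\{e^{\gamma t}\|y\|:t\geq0,\ y\in\Phi(t,x)\}\geq\|x\|.
\end{equation*}
Only times $t\leq\gamma^{-1}\log\mu$ matter in the supremum, so $V$ is Lipschitz. Concatenating solutions shows that it decays at rate $\gamma$. By Theorem \ref{expo}, $\|X_n\|=O(n^{-\beta})$ on almost every bounded sample path.
\item[(2)] The mean field of Theorem \ref{slow} has a smooth Lyapunov function, by \cite{cls}. Taking $\phi(a)=1/\log(1/a)$, we see that Theorem \ref{sc} fails if $V$ is smooth but not semialgebraic.
\item[(3)] Theorem \ref{sc} also fails without (A1)(iv). Let $\psi:[0,\infty)\to[0,1]$ be continuous with $\psi(0)=0$. On $\R^2$ let $F(u,z):=\{-u+\psi(|z|)\}\times(-2\operatorname{Sgn}z)$, where $\operatorname{Sgn}0=[-1,1]$. Then $|u|+|z|$ is a Lyapunov function for $\{0\}$. With constant step size $a$, the sequence $(\psi(a),(-1)^na)$ solves \eqref{rec} without noise, and $\psi(a)$ can vanish arbitrarily slowly. The semialgebraic choice $\psi(s)=\min\{1,s^{1/k}\}$ shows that the exponents must depend on $F$, even in the plane.
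\end{itemize}

\section{Applications: Stabilization, games and nonsmooth optimization}
\label{appl}
\subsection{Stabilization}
Suppose that \eqref{di} has a globally attracting set and that $1/2<\alpha\leq1$. The resetting algorithm of \cite{yb} then almost surely resets finitely often and has bounded iterates \cite[Thm.~4.1 and Cor.~4.2]{yb}. The proof of Theorem \ref{rate} uses \eqref{rec} only for large $n$ on the sample path considered. Hence, under the hypotheses of that theorem with $C=\R^d$, the resetting algorithm converges to $\Lambda$ at the rate $t(n)^{-\beta}$ with probability one.

With a coercive Lyapunov function and a small gain, no resets are needed.

\begin{theorem}[Stability for small gains]
\label{stab}
Assume (A1) and (A3). Let $V:\R^d\to\R$ be continuous, semialgebraic and nonincreasing along solutions, with $V(x)\to\infty$ as $\|x\|\to\infty$. There is $a^*>0$ such that for $a(n)=a_0/(n+1)$ with $0<a_0\leq a^*$, the iterates are almost surely bounded.
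\end{theorem}

\subsection{Fictitious play}
Let $C$ be a nonempty compact convex semialgebraic set. Consider
\begin{equation}
\label{fp}
X_{n+1}=X_n+\tfrac{1}{n+1}(Y_n-X_n),\qquad Y_n\in\mathrm{BR}(X_n),\qquad X_0\in C,
\end{equation}
in either of two settings.
\begin{itemize}
\item[(a)] \emph{Zero-sum games.} Here $C=C'\times C''$, and the payoff $u:C\to\R$ is continuous, semialgebraic, concave in its first variable and convex in its second. We put
\begin{gather*}
\mathrm{BR}(x',x''):=\operatorname*{argmax}_{C'}u(\cdot,x'')\times\operatorname*{argmin}_{C''}u(x',\cdot),\\
V(x',x''):=\max_{C'}u(\cdot,x'')-\min_{C''}u(x',\cdot).
\end{gather*}
\item[(b)] \emph{Variational inequalities} \cite{hammond}. Here $\Psi:\R^d\to\R^d$ is semialgebraic, of class $C^1$, and monotone on $C$. We put $\mathrm{BR}(x):=\operatorname{argmin}_{y\in C}\langle\Psi(x),y\rangle$ and $V(x):=\max_{y\in C}\langle\Psi(x),x-y\rangle$.
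\end{itemize}

\begin{corollary}
In both settings there is $\beta>0$ such that every sequence satisfying \eqref{fp} has $V(X_n)=O(n^{-\beta})$, however ties are broken.
\end{corollary}
\begin{proof}
Let $\pi$ be the projection onto $C$. The map $F(x):=\mathrm{BR}(\pi x)-\pi x$ satisfies (A1), by the maximum theorem and (S1). The function $V$ is nonnegative, continuous and semialgebraic. By Theorem \ref{expo}, it suffices to show that $V(\xi(t))\leq e^{-t}V(\xi(0))$ along solutions in $C$.

In setting (a) this is the main theorem of Hofbauer and Sorin \cite{hofsor}, which holds for every continuous concave-convex payoff on compact convex sets. In setting (b) we use the computation of \cite{hofsan}. The function $V$ is Lipschitz on $C$. For almost every $t$ we have $\dot\xi(t)=y-\xi(t)$ with $y\in\mathrm{BR}(\xi(t))$. The nonnegative function $s\mapsto V(\xi(s))-\langle\Psi(\xi(s)),\xi(s)-y\rangle$ vanishes at $s=t$, so its derivative there is zero. By monotonicity, almost everywhere,
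\begin{equation*}
\tfrac{d}{dt}V(\xi)=-\langle D\Psi(\xi)\dot\xi,\dot\xi\rangle-V(\xi)\leq-V(\xi).\qedhere
\end{equation*}
\end{proof}

For matrix games this is the Robinson--Shapiro theorem without its explicit exponent. Already there, the exponent must deteriorate with the dimension \cite{daspan}. The corollary also covers, for example, bilinear games on sets of density matrices.

\subsection{Subgradient methods}
Let $f:\R^d\to\R$ be locally Lipschitz and semialgebraic, and suppose that its Clarke subdifferential $\partial f$ has linear growth. Let $\operatorname{crit}f:=\{x:0\in\partial f(x)\}$. The set $f(\operatorname{crit}f)$ is finite \cite{bdls}. Along any absolutely continuous curve $\xi$, for almost every $t$, we have $\frac{d}{dt}f(\xi)=\langle g,\dot\xi\rangle$ for all $g\in\partial f(\xi)$ \cite[Thm.~5.8]{ddkl}.

Hence (A4) holds for the stochastic subgradient method, with $F=-\partial f$, $V=f$ and $\Lambda=\operatorname{crit}f$. It also holds for the stochastic heavy ball method, with
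\begin{equation*}
F(x,w)=\{w\}\times(-w-\partial f(x)),\qquad V(x,w)=f(x)+\tfrac12\|w\|^2,\qquad\Lambda=\operatorname{crit}f\times\{0\}.
\end{equation*}
Indeed $\dot V=-\|w\|^2$, and if $w$ vanishes on an interval then $x$ is constant and critical there. Theorem \ref{rate} therefore applies to both methods, and Theorems \ref{sc} and \ref{stab} apply when $f$ is coercive. In the second example $\dot V$ vanishes at points outside $\Lambda$, so it matters that (A4) asks for no rate of decrease.

\section{Approximate solutions of semialgebraic inclusions}
\label{det}
Throughout this section (A1) holds, $C$ is closed and semialgebraic, and $V:C\to\R$ is continuous and semialgebraic. We assume (A4) only where this is stated. Define the metric
\begin{equation*}
\rho(x,x'):=\|x-x'\|+|V(x)-V(x')|,\qquad x,x'\in C.
\end{equation*}

\begin{definition}
A \emph{$\delta$-solution} is a finite sequence $(t_k,y_k)_{k=0}^m$ with $y_k\in C$, $0<t_{k+1}-t_k\leq\delta$ and $t_m-t_0\leq1$, such that for all $k<l$,
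\begin{equation}
\label{dsol}
y_l-y_k\in(t_l-t_k)\co F\big(\{y_k,\dots,y_{l-1}\}+\delta U\big)+\delta U.
\end{equation}
Its \emph{duration} is $t_m-t_0$. A \emph{stretch} is a subsequence of consecutive terms. The \emph{cost} of a pair $k<l$ is the smaller of
\begin{equation*}
t_l-t_k+\rho(y_k,y_l)\qquad\text{and}\qquad\inf_\xi\big[\rho(y_k,\xi(t_k))+\rho(\xi(t_l),y_l)\big],
\end{equation*}
where the infimum is over solutions $\xi:[t_k,t_l]\to C$. The \emph{defect} is the minimum, over all partitions $0=k_0<\dots<k_I=m$, of the sum of the costs of the pairs $k_i<k_{i+1}$.
\end{definition}

Thus each piece is either skipped or matched with an exact solution, and all errors are added up. A stretch of a $\delta$-solution is a $\delta'$-solution for every $\delta'\geq\delta$. The defect is subadditive when a sequence is cut into stretches that share endpoints.

\begin{theorem}[Shadowing]
\label{shadow}
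There are $N\geq2$ and $\epsilon_0>0$ such that, for $0<\epsilon\leq\epsilon_0$, every $\epsilon^N$-solution lying in $\epsilon^{-1}U$ has defect at most $\epsilon$.
\end{theorem}

\begin{theorem}[Descent]
\label{descent}
Assume (A4). There are a semialgebraic set $\Lambda_0\subseteq\Lambda$ and constants $N,q\geq2$ and $\epsilon_0\in(0,1/2]$ with the following property. Put $D(x):=\min\{1,\dist(x,\Lambda_0)\}$. If $R\geq1/\epsilon_0$ and $0<\epsilon\leq1/R$, then every $\epsilon^N$-solution lying in $RU$ satisfies:
\begin{itemize}
\item[(a)] $V(y_m)\leq V(y_0)+\epsilon$;
\item[(b)] $V(y_m)\leq V(y_0)+\epsilon-R^{-q}\max_kD(y_k)^q$, if its duration is at least $1/2$.
\end{itemize}
\end{theorem}

The proofs are organized as follows.
\begin{itemize}
\item[(a)] We split $C$ into manifolds on which every tangent velocity in $F$ is the initial velocity of a solution.
\item[(b)] We show that short chords of these manifolds can be followed by solutions, with polynomial control near lower strata.
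\item[(c)] We add the strata one at a time. A stretch that avoids the new stratum is covered by the induction hypothesis. A short stretch that begins and ends near it is covered by (b).
\end{itemize}
``Small'' always means below a threshold depending only on $F$, $K$, $C$ and $V$.

\subsection{Strata and tangent velocities}
\begin{lemma}
\label{strat}
There are closed semialgebraic sets $C=C_0\supseteq C_1\supseteq\dots\supseteq C_{d+1}=\emptyset$ such that each $S_j:=C_j\setminus C_{j+1}$ is a (possibly empty) embedded $C^1$ manifold on which $V$ is $C^1$. Moreover, with $dV$ the differential of $V|_{S_j}$, the maps
\begin{equation*}
G(x):=F(x)\cap T_xS_j,\qquad G_0(x):=\{v\in G(x):dV_x(v)=0\},\qquad x\in S_j,
\end{equation*}
are semialgebraic and lower semicontinuous on $S_j$. That is, for $H\in\{G,G_0\}$, if $x_n\to x$ in $S_j$ and $v\in H(x)$, then $\dist(v,H(x_n))\to0$.
\end{lemma}
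\begin{proof}
Suppose that $C_j$ has been constructed, is nonempty and has dimension $k$. By (S2) there is a semialgebraic $k$-dimensional $C^1$ manifold $S$, open in $C_j$, on which $V$ is $C^1$ and such that $\dim(C_j\setminus S)<k$. Define $G$ and $G_0$ on $S$ as above. They are semialgebraic by (S1).

Let $H\in\{G,G_0\}$. We show that $H$ is lower semicontinuous off a set of dimension less than $k$; compare \cite{danpang}. For $w\in\mathbb{Q}^d$ the function $x\mapsto1/(1+\dist(w,H(x)))$ is semialgebraic, and hence continuous on an open dense subset of $S$. By Baire's theorem, the points at which all these functions are continuous are dense in $S$. At such a point $H$ is lower semicontinuous, as one sees by approximating $v$ by rational points. The set where lower semicontinuity fails is therefore semialgebraic with empty interior in $S$, and so has dimension less than $k$.

Let $C_{j+1}$ be the closure of the union of $C_j\setminus S$ with the two exceptional sets. Its dimension is less than $k$, so the construction ends after at most $d+1$ steps. The set $S_j$ is open in $S$, so it has the same tangent spaces.
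\end{proof}

On $S_j$ the maps $G$ and $G_0$ have compact convex values, possibly empty. They are locally bounded, and their graphs are closed in $S_j\times\R^d$. By lower semicontinuity, the set where $G\neq\emptyset$ is open in $S_j$. By the maximum theorem, the point $g(z,v)$ of $G(z)$ nearest to $v$ is a continuous function of $z$ in this set and $v\in\R^d$. The same holds for $G_0$.

By Peano's theorem applied in a chart, a continuous tangent vector field on an open subset of $S_j$ has an integral curve through each point. Define
\begin{equation*}
\Lambda_0:=\{x\in C:G_0(x)\neq\emptyset\}.
\end{equation*}
This set is semialgebraic. Under (A4) we have
\begin{equation}
\label{sign}
\Lambda_0\subseteq\Lambda,\qquad\text{and}\qquad dV_x(v)<0\quad\text{whenever }x\notin\Lambda_0,\ v\in G(x).
\end{equation}
Indeed, if $x\in\Lambda_0$, an integral curve from $x$ of the minimal norm selection of $G_0$ is a solution along which $V$ is constant. Hence $x\in\Lambda$. If $v\in G(x)$, an integral curve of $g(\cdot,v)$ from $x$ is a solution with initial velocity $v$. Hence $dV_x(v)\leq0$, and equality forces $x\in\Lambda_0$.

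\subsection{Local estimates with polynomial moduli}
For $0<r<1$ let
\begin{equation*}
S_j(r):=\{x\in C_j:\|x\|\leq1/r,\ \dist(x,C_{j+1})\geq r\},
\end{equation*}
a compact subset of $S_j$. For $x\in S_j$, $v\in G(x)$, $x'\in C$ and $\tau>0$ let
\begin{equation*}
e(x,x',\tau,v):=\|x'-x-\tau v\|+|V(x')-V(x)-\tau\,dV_x(v)|.
\end{equation*}

\begin{lemma}
\label{local}
There is an integer $p\geq1$ such that the following hold for every $j$ and all small $r$.
\begin{itemize}
\item[(a)] If $x,x'\in C$, $\|x\|\leq1/r$ and $\|x-x'\|\leq r^p$, then $\rho(x,x')\leq r$.
\item[(b)] If $x\in S_j(r)$, $x'\in C_j$, $0<\tau\leq r^p$ and $(x'-x)/\tau\in\co F(x+r^pU)+r^pU$, then $e(x,x',\tau,v)\leq r\tau$ for some $v\in G(x)$.
\item[(c)] If $x\in S_j(r)$, $v\in G(x)$ and $0<\tau\leq r^p$, there is a solution $\xi:[0,\tau]\to S_j$ with $\xi(0)=x$ and $e(x,\xi(\tau),\tau,v)\leq r\tau$.
\item[(d)] Under (A4), if $x\in S_j(r)$, $\dist(x,\Lambda_0)\geq r$ and $v\in G(x)$, then $dV_x(v)\leq-r^p$.
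\end{itemize}
\end{lemma}
\begin{proof}
Each assertion stays true when $p$ increases, so we may treat them separately. Replace $r^p$ by a new variable $s$ in (a), (b) and (d). Each then becomes a first-order statement about $(r,s)$; for the convex hull we use Carath\'eodory's theorem. By (S1) and (S3), it is enough to fix $r$ and prove the statement for all sufficiently small $s$.

For (a) this is uniform continuity on compact sets. For (d), the pairs $(x,v)$ in question form a compact set, on which $dV_x(v)$ is continuous and, by \eqref{sign}, negative.

Suppose that (b) fails for $x_n,x_n',\tau_n$ along a sequence $s_n\to0$. Passing to a subsequence, we have $x_n\to x\in S_j(r)$ and $(x'_n-x_n)/\tau_n\to w$. Upper semicontinuity and convexity give $w\in F(x)$. Also $x'_n\to x$, so $x'_n\in S_j$ for large $n$. Since $S_j$ and $V|_{S_j}$ are $C^1$, we get $w\in T_xS_j$ and
\begin{equation*}
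(V(x'_n)-V(x_n))/\tau_n\to dV_x(w).
\end{equation*}
Thus $w\in G(x)$. By lower semicontinuity there are $v_n\in G(x_n)$, for large $n$, with $v_n\to w$. Then $e(x_n,x'_n,\tau_n,v_n)/\tau_n\to0$, a contradiction.

For (c), consider the following first-order statement about $(r,s)$. For all $x\in S_j(r)$, $v\in G(x)$ and $z\in C_j\cap(x+sU)$, we have $z\in S_j$, $G(z)\neq\emptyset$ and
\begin{equation}
\label{sel}
\|g(z,v)-v\|+|dV_z(g(z,v))-dV_x(v)|\leq r.
\end{equation}
If it failed for $x_n,v_n,z_n$ along $s_n\to0$, we could assume $(x_n,v_n)\to(x,v)$ with $x\in S_j(r)$ and $v\in G(x)$. Then $z_n\to x$. So for large $n$ we would have $z_n\in S_j$ and $G(z_n)\neq\emptyset$, and $g(z_n,v_n)\to v$, a contradiction. By (S3), the statement holds with $s=r^{p'}$ for some $p'$ and all small $r$.

Take a maximal integral curve $\xi$ of $g(\cdot,v)$ from $x$ in $\{z\in S_j:\|z-x\|<s\}$. For small $r$ its speed is at most $r^{-2}$. It can be continued as long as it stays in the compact set $C_j\cap(x+\frac s2U)$, so it exists at least up to time $r^{p'+3}$. Integrating \eqref{sel} along $\xi$ proves (c) with $p=p'+3$.
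\end{proof}

Given a small $r$, we use three further scales, all fixed powers of $r$:
\begin{equation}
\label{scales}
h:=r^{p+3},\qquad h':=r^3(rh)^p,\qquad\sigma:=hh'.
\end{equation}
Note that $\sigma\leq h'\leq rh$. For a fixed $j$, call an index $k$ a \emph{visit} if $\dist(y_k,C_j)<\sigma$.

\begin{lemma}
\label{bridge}
Let $r$ be small. Consider a $\sigma$-solution lying in $(2r)^{-1}U$ whose points are all at distance at least $2r$ from $C_{j+1}$. Let $k<l$ and $\tau:=t_l-t_k$.
\begin{itemize}
\item[(a)] If $\tau\leq h'$, then $\rho(y_k,y_l)\leq rh$, and the cost of $(k,l)$ is at most $2rh$.
\item[(b)] If $k$ and $l$ are visits and $h'\leq\tau\leq h$, there are $x\in S_j(r)$, $x'\in C_j$ and $v\in G(x)$ with
\begin{equation*}
\|x-y_k\|\leq\sigma,\qquad\rho(x,y_k)\leq rh,\qquad\rho(x',y_l)\leq rh,\qquad e(x,x',\tau,v)\leq r\tau.
\end{equation*}
The cost of $(k,l)$ is at most $4rh$.
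\end{itemize}
\end{lemma}
\begin{proof}
The values of $F$ occurring in \eqref{dsol} have norm at most $r^{-2}$. Hence
\begin{equation}
\label{speed}
\|y_i-y_k\|\leq r^{-2}|t_i-t_k|+\sigma\quad\text{for all }i.
\end{equation}

(a) By \eqref{speed}, $\|y_l-y_k\|\leq r(rh)^p+\sigma\leq(rh)^p$. Lemma \ref{local}(a), with $rh$ in place of $r$, gives $\rho(y_k,y_l)\leq rh$. Skipping the piece costs at most $h'+rh\leq2rh$.

(b) Let $x$ and $x'$ be points of $C_j$ nearest to $y_k$ and $y_l$. Then $x\in S_j(r)$. The two bounds on $\rho$ follow as in (a), because $\sigma\leq(rh)^p$. By \eqref{speed}, the set $\{y_k,\dots,y_{l-1}\}+\sigma U$ lies within distance $r^{p+1}+3\sigma\leq r^p$ of $x$. So \eqref{dsol} gives
\begin{equation*}
(x'-x)/\tau\in\co F(x+r^pU)+(3\sigma/\tau)U,\qquad\text{where }3\sigma/\tau\leq3h\leq r^p.
\end{equation*}
Lemma \ref{local}(b) now provides $v$. Lemma \ref{local}(c) provides a solution $\xi$ from $x$ with
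\begin{equation*}
\rho(\xi(\tau),x')\leq e(x,\xi(\tau),\tau,v)+e(x,x',\tau,v)\leq2r\tau.
\end{equation*}
Matching the piece with $\xi(\cdot-t_k)$ costs at most $rh+2r\tau+rh\leq4rh$.
\end{proof}

\subsection{Proof of the shadowing theorem (Thm.~\ref{shadow})}
We prove the following statement by induction on $j$.
\begin{itemize}
\item[$(P_j)$] There is $L_j\geq1$ such that, for small $\epsilon$, every $\epsilon^{L_j}$-solution in $\epsilon^{-1}U$ whose points are all at distance at least $\epsilon$ from $C_j$ has defect at most $\epsilon$.
\end{itemize}
Statement $(P_0)$ is vacuous, since $C_0=C$. Statement $(P_{d+1})$ is the theorem, since $C_{d+1}=\emptyset$.

Assume $(P_j)$. Let $\epsilon$ be small, put $r:=\epsilon^2$, and define $h,h',\sigma$ by \eqref{scales}. Consider a $\sigma^{L_j}$-solution in $\epsilon^{-1}U$ that stays at distance at least $\epsilon$ from $C_{j+1}$. Lemma \ref{bridge} applies to it. Cut it into consecutive maximal stretches of duration at most $h$, sharing endpoints, and call these blocks. Every block but the last has duration at least $h/2$, so there are at most $3/h$ blocks.

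A stretch with no visit has defect at most $\sigma$, by $(P_j)$ with $\sigma$ in place of $\epsilon$. If a block contains a visit, let $k$ and $l$ be its first and last visits. The block then consists of at most five parts:
\begin{itemize}
\item a stretch with no visit ending at $k-1$, and one starting at $l+1$, each of defect at most $\sigma$;
\item the steps $(k-1,k)$ and $(l,l+1)$, each of cost at most $2rh$, by Lemma \ref{bridge}(a);
\item the pair $(k,l)$, of cost at most $4rh$, by part (a) or part (b) of Lemma \ref{bridge}.
\end{itemize}
So every block has defect at most $10rh$. The total defect is at most $30r\leq\epsilon$. Since $\sigma^{L_j}$ is a fixed power of $\epsilon$, this proves $(P_{j+1})$.\qed

\subsection{Proof of the descent theorem (Thm.~\ref{descent})}
Under (A4), $V(y_l)-V(y_k)$ is at most the cost of $(k,l)$. Hence $V(y_m)-V(y_0)$ is at most the defect, and Theorem \ref{shadow} gives part (a).

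It also lets us pass from a stretch to the whole sequence. Let $N'$ be the exponent in Theorem \ref{shadow}, and let $s$ be small.
\begin{itemize}
\item[$(*)$] If $V$ falls by at least $s$ over some stretch of an $s^{2N'}$-solution lying in $s^{-1}U$, then $V(y_m)\leq V(y_0)-s^2$.
\end{itemize}
Indeed, $V$ rises by at most $s^2$ before the stretch and by at most $s^2$ after it, and $s-2s^2\geq s^2$.

We next prove the following by induction on $j$.
\begin{itemize}
\item[$(Q_j)$] There are $L'_j,q_j\geq1$ such that the following holds for small $\epsilon$. If an $\epsilon^{L'_j}$-solution in $\epsilon^{-1}U$ has duration at least $\epsilon$ and stays at distance at least $\epsilon$ from $\Lambda_0\cup C_j$, then $V(y_m)\leq V(y_0)-\epsilon^{q_j}$.
\end{itemize}
Again $(Q_0)$ is vacuous. Assume $(Q_j)$, put $r:=\epsilon^{2p+1}$, and define $h,h',\sigma$ by \eqref{scales}. Let $\delta:=\sigma^{L'_j+2N'q_j}$. Consider a $\delta$-solution in $\epsilon^{-1}U$, of duration at least $\epsilon$, that stays at distance at least $\epsilon$ from $\Lambda_0\cup C_{j+1}$. The terms with times in $[t_0,t_0+h/3]$ form a stretch of duration at least $h/3-2\delta\geq\sigma$. So do the terms with times in $[t_0+2h/3,t_0+h]$.

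If one of these two stretches contains no visit, then $V$ falls by at least $\sigma^{q_j}$ over it, by $(Q_j)$ with $\sigma$ in place of $\epsilon$.

Otherwise there are visits $k<l$ with $h/3\leq\tau=t_l-t_k\leq h$. Take $x,x',v$ from Lemma \ref{bridge}(b). Since $\|x-y_k\|\leq\sigma$, we have $x\in S_j(\epsilon^2)$ and $\dist(x,\Lambda_0)\geq\epsilon^2$. By Lemma \ref{local}(d), $dV_x(v)\leq-\epsilon^{2p}=-r/\epsilon$. Therefore
\begin{equation*}
V(y_l)-V(y_k)\leq-\frac{r\tau}{\epsilon}+r\tau+2rh\leq rh\Big(3-\frac{1}{3\epsilon}\Big)\leq-rh\leq-\sigma^{q_j}.
\end{equation*}
In both cases $(*)$ gives $V(y_m)\leq V(y_0)-\sigma^{2q_j}$. As $\sigma$ and $\delta$ are fixed powers of $\epsilon$, this proves $(Q_{j+1})$.

Now put $q:=10q_{d+1}$ and $N:=\max\{5L'_{d+1},N'q\}$. Let $s$ be small. Consider an $s^N$-solution in $s^{-1}U$, of duration at least $1/2$, with $\dist(y_k,\Lambda_0)\geq s$ for some $k$. The terms with $|t_i-t_k|\leq s^4$ form a stretch of duration at least $s^4-s^N\geq s^5$. As in \eqref{speed}, its points are within $s^2+s^N$ of $y_k$, and hence at distance at least $s^5$ from $\Lambda_0$. By $(Q_{d+1})$, $V$ falls by at least $s^{5q_{d+1}}$ over this stretch. By $(*)$,
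\begin{equation}
\label{fall}
V(y_m)\leq V(y_0)-s^q.
\end{equation}

To prove part (b), take $\epsilon_0$ small and let $s:=\max_kD(y_k)/R\leq\epsilon_0$. If $s\geq\epsilon$, then \eqref{fall} applies and gives the claim. If $s<\epsilon$, then Theorem \ref{shadow} with $\epsilon^2$ in place of $\epsilon$ gives $V(y_m)-V(y_0)\leq\epsilon^2\leq\epsilon-s^q$.\qed

\begin{remark}
An exact solution sampled finely enough is a $\delta$-solution, for any given $\delta$. So for $R\geq1/\epsilon_0$, every solution $\xi:[0,1]\to C\cap RU$ satisfies
\begin{equation*}
V(\xi(0))-V(\xi(1))\geq R^{-q}\min\{1,\dist(\xi(0),\Lambda)\}^q.
\end{equation*}
This is a {\L}ojasiewicz inequality for the flow of \eqref{di}.
\end{remark}

\section{Proofs of the rate and stability theorems}
\label{prob}
\subsection{Bounding procedure for the noise}
In this section the step sizes are nonincreasing. Fix $\nu\in(0,1/4]$; we take $\nu=1/4$ except in the proof of Theorem \ref{lock}. For $n$ with $a(n)\leq1/2$, let $n^+:=\min\{l:t(l)\geq t(n)+1/2\}$, and call $\{n,\dots,n^+\}$ the \emph{window} of $n$. Then $1/2\leq t(n^+)-t(n)\leq1$.

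\begin{lemma}
\label{noise}
Under (A3) there is an event $E_n$ with
\begin{equation*}
\mathbb{P}(E_n^c\mid\mathscr{F}_n)\leq2d\exp\Big(-\frac{a(n)^{3\nu-1}}{32dK^2}\Big)
\end{equation*}
on which the following holds. Every stretch of $(t(k),X_k)$ in the window of $n$ that lies in $C\cap a(n)^{-\nu/2}U$ is an $a(n)^\nu$-solution.
\end{lemma}
\begin{proof}
Write $a=a(n)$. Let $E_n$ be the event that
\begin{equation*}
\max_{n<l\leq n^+}\Big\|\sum_{k=n}^{l-1}a(k)M_{k+1}\mathbf{1}\{\|X_k\|\leq a^{-\nu/2}\}\Big\|\leq\frac{a^\nu}{2}.
\end{equation*}
The increments of this martingale have norm at most $2Ka^{-\nu/2}a(k)$, and $\sum_{k=n}^{n^+-1}a(k)^2\leq a$. The maximal Azuma--Hoeffding inequality, applied to each coordinate with threshold $a^\nu/(2\sqrt d)$, gives the probability bound. On $E_n$, summing \eqref{rec} gives \eqref{dsol} with $\delta=a^\nu$. The time steps are at most $a\leq a^\nu$.
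\end{proof}

Given $n_0$ with $a(n_0)\leq1/2$, put $n_{i+1}:=n_i^+$, and call the window of $n_i$ the $i$-th window. Let $N\geq2$ be the exponent in Theorem \ref{descent} (in Theorem \ref{shadow}, for the proof of Theorem \ref{expo}). Where they are defined, put
\begin{equation*}
\eta_i:=a(n_i)^{\nu/N},\qquad v_i:=V(X_{n_i}),\qquad D_i:=\max_{n_i\leq n\leq n_{i+1}}D(X_n).
\end{equation*}
Assume (A4), and suppose that $E_{n_i}$ occurs and that $1/\epsilon_0\leq R\leq1/\eta_i$. By Theorem \ref{descent}, $V$ rises by at most $\eta_i$ over any stretch of the $i$-th window that lies in $C\cap RU$. If the whole window lies there, then
\begin{equation}
\label{win}
v_{i+1}\leq v_i+\eta_i-R^{-q}D_i^q.
\end{equation}

Under (A5), choose $r_0>0$ and $R\geq1/\epsilon_0$ with $\mathcal{O}+r_0U\subseteq C\cap RU$. If $a(n_i)$ is small enough, a step from $\mathcal{O}$ has length at most $2K(1+R)a(n_i)\leq r_0$, and so ends in $C\cap RU$. Induction along the window then shows that, on $E_{n_i}$,
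\begin{equation}
\label{stay}
X_{n_i}\in C\text{ and }v_i\leq c-\eta_i\quad\Longrightarrow\quad\text{the $i$-th window lies in $\mathcal{O}$, and \eqref{win} holds.}
\end{equation}

Under (A2), the Borel--Cantelli lemma shows that almost surely $E_n$ occurs for all large $n$. Moreover $n_i\geq i$, so for every $n_0$,
\begin{equation}
\label{eta}
\eta_i\leq a_0^{\nu/N}(i+1)^{-b},\qquad\text{where }b:=\alpha\nu/N\in(0,1).
\end{equation}

\begin{lemma}
\label{seq}
Let $B,\kappa>0$, $0<b<1$, $m\geq1$ and $e_i:=B(i+1)^{-b}$. Let $Z\subseteq\R$ be finite and nonempty. Suppose that $\{v_i\}$ is bounded and that $v_{i+1}\leq v_i+e_i-\kappa\dist(v_i,Z)^m$ for all $i\geq0$.
\begin{itemize}
\item[(a)] If $Z=\{0\}$ and $0\leq v_i\leq c$, then $v_i\leq B'(i+1)^{-b/m}$, where $B'$ depends only on $B,\kappa,b,m,c$.
\item[(b)] In general, $|v_i-z|=O(i^{-b/m})$ for some $z\in Z$.
\end{itemize}
\end{lemma}
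\begin{proof}
Put $r_i:=(2e_i/\kappa)^{1/m}$. We always have $v_{i+1}\leq v_i+e_i$. If $\dist(v_i,Z)\geq r_i$, then $v_{i+1}\leq v_i-e_i$.

(a) If $v_k\geq r_k$ for all $k\in[i/2,i]$, the sequence falls by at least $ie_i/2$. This exceeds $c$ once $i$ passes a threshold depending only on $B,b,c$. For such $i$, let $k$ be the last index in $[i/2,i]$ with $v_k<r_k$. Then $v_i\leq r_k+e_k$, which gives the bound. For smaller $i$ use $v_i\leq c$.

(b) Suppose that $\{v_i\}$ does not converge. Choose $u<u'$ strictly between its lower and upper limits, with $[u,u']\cap Z=\emptyset$. For large $i$ we have $e_i<u'-u$ and $r_i\leq\dist([u,u'],Z)$. Then $v_i\leq u'$ implies $v_{i+1}\leq u'$, a contradiction. So $v_i\to z$, and the hypothesis forces $z\in Z$.

For large $i$ we have $\dist(v_i,Z)=|v_i-z|$. If $v_i\leq z-r_i$ for one such $i$, the sequence decreases from then on and cannot tend to $z$. Hence $v_i>z-r_i$ for large $i$. The upper bound on $v_i-z$ follows as in (a).
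\end{proof}

\subsection{Proof of Theorem \ref{sc}}
Take $N_1:=4N(q+4)$, $N_2:=N_1+q+2$ and $n_0:=0$. With $a=\epsilon^{N_1}$ we have $\eta_i=\epsilon^{q+4}$. For small $\epsilon$, the indices $0,\dots,n$ are covered by $I\leq3\epsilon^{-q-2}$ windows. By Lemma \ref{noise}, the events $E_{n_0},\dots,E_{n_{I-1}}$ all occur with probability at least $1-e^{-1/\epsilon}$.

Assume that they do. Since $I\eta_0\leq\epsilon$, induction with \eqref{stay} shows that all these windows lie in $\mathcal{O}$ and satisfy \eqref{win}. Summing \eqref{win} gives
\begin{equation*}
\sum_{i<I}D_i^q\leq B:=R^q\big(c-\min_{\mathcal{O}}V+1\big).
\end{equation*}
Since $\Lambda_0\subseteq\Lambda$, a window containing an iterate with $\dist(X_k,\Lambda)>\epsilon$ has $D_i\geq\epsilon$. There are at most $B\epsilon^{-q}$ such windows, and $n_{i+1}-n_i\leq1/a$. So the number of such indices $k<n$ is at most $B\epsilon^{-q}/a\leq B\epsilon^2n$, which is at most $\epsilon n$ for small $\epsilon$.\qed

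\subsection{Proof of Theorem \ref{rate}}
Fix a sample path in $\mathcal{B}$ on which $E_n$ occurs for all large $n$. Choose $R$, and then $n_0$, so large that all windows lie in $C\cap RU$ and satisfy \eqref{win}. The set $\Lambda_0$ is nonempty, since otherwise $D_i=1$ and $v_i\to-\infty$. The set $Z:=V(\Lambda_0)$ is semialgebraic with empty interior. Hence it is finite, and $V(\bar\Lambda_0)=Z$.

If $x\in C\cap RU$ and $D(x)>0$ is small enough, Lemma \ref{local}(a) with $r=D(x)^{1/p}$ gives $\dist(V(x),Z)\leq D(x)^{1/p}$. Since $V$ is bounded on $C\cap RU$, there is $B$ with $\dist(V(x),Z)^p\leq BD(x)$ on all of $C\cap RU$. By \eqref{win} and \eqref{eta}, Lemma \ref{seq}(b) applies with $m=pq$. It gives a limit $V_\infty$ with $|v_i-V_\infty|=O(i^{-b/m})$. Returning to \eqref{win},
\begin{equation*}
R^{-q}D_i^q\leq v_i-v_{i+1}+\eta_i=O(i^{-b/m}).
\end{equation*}
For $n$ in the $i$-th window we have $v_{i+1}-\eta_i\leq V(X_n)\leq v_i+\eta_i$ and $t(n)\leq t(n_0)+i+1$. Also $\dist(X_n,\Lambda)\leq D_i$ as soon as $D_i<1$. The theorem follows with $\beta=b/(pq^2)$, which does not depend on the sample path.\qed

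\subsection{Proof of Theorem \ref{lock}}
Choose $\nu$ so that $\alpha(1-3\nu)>\alpha'$. For large $n_0$, Lemma \ref{noise} shows that all the $E_n$ with $n\geq n_0$ occur with conditional probability at least $1-\exp(-n_0^{\alpha'})$. Assume that they do.

On the compact set $\mathcal{O}$, the equality $D=0$ implies $V=0$, and $V=0$ implies $\dist(\cdot,A)=0$. By (S4) there are $\kappa>0$ and $m\geq1$ such that
\begin{equation*}
R^{-q}D^q\geq\kappa V^m\qquad\text{and}\qquad V\geq\kappa\dist(\cdot,A)^m\qquad\text{on }\mathcal{O}.
\end{equation*}
Take $N_0$ so large that \eqref{stay} is available and $\eta_i\leq\min\{c-c',\,c'/2,\,\kappa(c'/2)^m\}$ for all $i$. If $X_{n_i}\in C$ and $v_i\leq c'$, then by \eqref{stay} the $i$-th window lies in $\mathcal{O}$ and
\begin{equation*}
v_{i+1}\leq v_i+\eta_i-\kappa v_i^m.
\end{equation*}
Considering $v_i\leq c'/2$ and $v_i>c'/2$ separately, we get $v_{i+1}\leq c'$. So the displayed inequality holds for all $i$. By \eqref{eta} and Lemma \ref{seq}(a), in the $i$-th window,
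\begin{equation*}
\kappa\dist(X_n,A)^m\leq V(X_n)\leq v_i+\eta_i\leq B''(i+1)^{-b/m},
\end{equation*}
with $B''$ independent of $n_0$ and of the sample path. Since $t(n)-t(n_0)\leq i+1$, the theorem follows with $\beta=b/m^2$.\qed

\subsection{Proof of Theorem \ref{expo}}
If $V$ is continuous and semialgebraic, apply Theorem \ref{shadow} with $V$. Otherwise apply it with the zero function, so that $\rho$ is the Euclidean distance. In both cases $V$ is Lipschitz with respect to $\rho$ on bounded subsets of $C$.

Fix a sample path in $\mathcal{B}$ on which $E_n$ occurs for all large $n$. For $n_0$ large, every stretch of the $i$-th window has defect at most $\eta_i<1$. There is a constant $B$ such that every pair $k<l$ in a window with cost less than $1$ satisfies
\begin{equation*}
V(X_l)\leq e^{-\gamma(t(l)-t(k))}V(X_k)+B\cdot\mathrm{cost}(k,l).
\end{equation*}
For a matched piece this follows from the decay of $V$ along solutions. For a skipped piece it follows from $1-e^{-\gamma\tau}\leq\gamma\tau$ and the boundedness of $V(X_k)$. Iterating along an optimal partition gives $V(X_n)\leq v_i+B\eta_i$ in the $i$-th window, and
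\begin{equation*}
v_{i+1}\leq e^{-\gamma/2}v_i+B\eta_i,\qquad\text{where }\eta_i=a_0^{\nu/N}(n_i+1)^{-b}.
\end{equation*}
Since $a(n)\geq a_0/(n+1)$ and windows have duration at most $1$, we have $n_{i+1}+1\leq e^{1/a_0}(n_i+1)$. Let $\beta:=\min\{b,a_0\gamma/4\}$ and $w_i:=(n_i+1)^\beta v_i$. Then $w_{i+1}\leq e^{-\gamma/4}w_i+O(1)$, so $\{w_i\}$ is bounded. Hence $V(X_n)=O(n^{-\beta})$.\qed

\subsection{Proof of Theorem \ref{stab}}
Assumption (A4) holds with $\Lambda=C=\R^d$. Let $a^*:=1/(16KN)$. By (A1) and (A3), we have $1+\|X_n\|\leq(1+\|X_0\|)e^{2Kt(n)}$. Also $t(n)\leq a_0(1+\log n)$ for $n\geq1$. So in the $i$-th window,
\begin{equation*}
\|X_n\|=O\big(n_i^{1/(8N)}\big)=o(1/\eta_i).
\end{equation*}
Almost surely, Theorem \ref{descent}(a) therefore applies with $R=1/\eta_i$ for all large $i$. It gives $V(X_n)\leq v_i+\eta_i$ throughout the window. Since $i/2\leq t(n_i)\leq a_0(1+\log n_i)$, the indices $n_i$ grow at least geometrically, and $\sum_i\eta_i<\infty$. Thus $V(X_n)$ is bounded above, and coercivity finishes the proof.\qed

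\section{Proof that exponential stability gives no rate (Thm.~\ref{slow})}
\label{counter}
The state consists of a rotating variable $u$ and an auxiliary variable $z$. The variable $u$ can grow only while $z$ has comparable size. Exact solutions bring $z$ to zero, and an irrational rotation prevents it from leaving zero again. The discrete scheme can leave zero in one step.

\emph{Step 1 \textbf{(The map)}:} Identify $\R^6$ with the set of pairs $(u,z)\in\mathbb{C}\times\mathbb{C}^2$. For $\omega\in(0,1)$ let $J:=\operatorname{diag}(1+\ii,1+\ii\omega)$. For $z\neq0$ define
\begin{equation*}
\chi(z):=1-\frac{\re z_1+\re z_2}{|z_1|+|z_2|},\qquad g^-:=-(|u|+\|z\|)\frac{z}{\|z\|},\qquad g^+:=|u|\frac{Jz}{\|z\|}.
\end{equation*}
Let $E:=\{(u,z):\re u\geq0,\ 0<\|z\|\leq|u|\leq\chi(z)\}$. Put $F:=F_1\times F_2$, where:
\begin{itemize}
\item $F_1(u,z)$ consists of the points $(\ii-1+\lambda)u$, with $\lambda\in[0,100]$ if $10^{-4}|u|\leq\|z\|\leq|u|$, and $\lambda=0$ otherwise;
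\item $F_2(u,0)$ is the closed ball of radius $2|u|$ about $0\in\mathbb{C}^2$;
\item for $z\neq0$, $F_2(u,z)=\co\{0,g^-,g^+\}$ on $E$, and $F_2(u,z)=\{g^-\}$ off $E$.
\end{itemize}
The set $E$ is closed in $\{z\neq0\}$. As $z\to0$, the limit points of $g^\pm$ have norm at most $\sqrt2|u|$. So the graph of $F$ is closed. The other parts of (A1) are immediate. When $u\neq0$ we write $w:=\|z\|/|u|$.

\emph{Step 2 \textbf{(For irrational $\omega$, solutions cannot leave $z=0$)}:} Along a solution, $u$ either vanishes identically or never vanishes. In the first case $\dot z=-z$. In the second, suppose that $z(t_0)=0$ and $z\neq0$ on $(t_0,t_1]$. Let $s_0>0$ be the minimum of $|u|$ on $[t_0,t_1]$.

On $(t_0,t_1]$ we have $\dot z=(\theta J-\zeta)z$, where $\theta,\zeta\geq0$ are measurable and locally bounded, and $\theta=0$ wherever $\chi(z)<s_0$. Fix $t'\in(t_0,t_1)$ and put $\Theta(t):=\int_{t'}^t\theta$. For $t\geq t'$,
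\begin{equation*}
\|z(t)\|\leq e^{\Theta(t)}\|z(t')\|,\qquad\chi(z(t))=\chi\big(e^{\Theta(t)J}z(t')\big).
\end{equation*}
The linear flow with frequencies $(1,\omega)$ on the torus is minimal. Hence there is $H$, depending only on $\omega$ and $s_0$, such that for every $z'\neq0$ we have $\chi(e^{\vartheta J}z')<s_0$ for all $\vartheta$ in some nonempty open subinterval of $(0,H)$. Take $z'=z(t')$. While $\Theta$ is in this subinterval its derivative vanishes almost everywhere, so $\Theta$ cannot cross it. Thus $\|z(t_1)\|\leq e^H\|z(t')\|$. Letting $t'\downarrow t_0$ gives $z(t_1)=0$, a contradiction.

\emph{Step 3 \textbf{(Exponential stability for irrational $\omega$)}:} We may assume that $u\neq0$. The argument of $u$ increases at unit speed. At almost every time with $w>0$ and $(u,z)\notin E$, we have $\dot w=-1-\lambda w\leq-1$.

While $w>1$, both $|u|$ and $\|z\|$ decay at rate at least $1$. After a finite time $w\leq1$, and this persists. The next $3\pi$ units of time contain an open interval of length $\pi$ on which $\re u<0$, so $z$ reaches zero by then. By Step 2 it stays there, and from then on $|u|$ decays at rate $1$. In the intermediate period, $\|(u,z)\|\leq\sqrt2|u|$ and $|u|$ grows at rate at most $99$. This proves part (a) with $\mu=\sqrt2e^{300\pi}$.

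\emph{Step 4 \textbf{(Discrete cycles near a rational $\omega$)}:} Fix integers $0<k<l$, and let $J_0$ be the matrix $J$ for $\omega=k/l$. The compact set
\begin{equation*}
\Gamma:=\big\{2^{-1/2}(e^{\ii\vartheta_1},e^{\ii\vartheta_2}):l\vartheta_2-k\vartheta_1\equiv\pi\ (\mathrm{mod}\ 2\pi)\big\}
\end{equation*}
satisfies $e^{\vartheta J_0}\Gamma=e^\vartheta\Gamma$, and $\chi>0$ on $\Gamma$. Define $s>0$ by $2s:=\min\{1,\min_\Gamma\chi\}$.

We claim that for all small $a$, depending on $k$ and $l$, and all $\omega\in(0,1)$ with $|\omega-k/l|<a$, the noise-free scheme with step size $a$ has a trajectory with $e^{-8}s\leq\|X_n\|\leq1$ for all $n$. Asymptotic notation below refers to $a\to0$, and one step takes time $a$.

Each step multiplies $u$ by $1+a(\ii-1+\lambda)$. This factor has argument $a+O(a^2)$, and its modulus is in $[1-a,1)$ when $\lambda=0$. Start from $(u,z)=(-\ii s,0)$ and repeat the following cycle, taking $\lambda=0$ except in (3).
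\begin{itemize}
\item[(1)] In one step, move $z$ from $0$ to a point of $a|u|\Gamma$. Afterwards $w\geq a$.
\item[(2)] While $w<1/2$, replace $z$ by $(I+hJ)z$, where $h:=\min\{\sqrt a,a/w\}$. This uses the velocity $(hw/a)g^+\in\co\{0,g^+\}$. Each step multiplies $w$ by at least $1+h$. So this phase takes time at most $1/2+o(1)$ and ends with $w=1/2+O(a)$. The values of $h$ sum to at most $2\log(1/a)$.
\item[(3)] Hold $z$ fixed and take $\lambda=100$ until $|u|=s$, reducing $\lambda$ in the last step. If $|u|\geq e^{-8}s$ at the start, this takes time at most $1/10$. It is then admissible, because $1\geq w\geq e^{-8}/2>10^{-4}$ throughout.
\item[(4)] Use the velocity $g^-$ until $z=0$, shortening it in the last step. Each full step lowers $w$ by at least $a$, so this takes time at most $1/2+o(1)$.
\item[(5)] Keep $z=0$ until $u$ has left the half-plane $\re u\geq0$ and entered it again.
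\end{itemize}
A cycle lasts $2\pi+o(1)$. So less than $7$ units of time separate the end of phase (3) from the start of the next phase (3). By induction, $e^{-8}s\leq|u|\leq s$ at all times.

It remains to check that $(u,z)\in E$ whenever $z\neq0$. Phases (1)--(4) take time less than $2$, so $\re u\geq0$ during them, and $\|z\|\leq|u|$. The direction of $z$ changes only in phase (2). There $I+hJ=e^{hJ_0}(I+O(h^2+ah))$, all matrices are diagonal, and $\sum(h^2+ah)=O(\sqrt a\log(1/a))$. Hence $z/\|z\|$ stays within $o(1)$ of $\Gamma$, and $\chi(z)\geq s\geq|u|$. This proves the claim.

\emph{Step 5 \textbf{(Choice of $\omega$)}:} For each integer $i\geq1$ and each rational $k/l\in(0,1)$, choose $a<1/i$ so small that Step 4 applies and $\phi(a)\leq e^{-8}s$. For fixed $i$, the union of the intervals $(k/l-a,k/l+a)\cap(0,1)$ is open and dense in $(0,1)$. By Baire's theorem, some irrational $\omega$ lies in this union for every $i$. For this $\omega$, part (a) holds by Step 3 and part (b) holds by Step 4.\qed

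\section{Conclusions and directions for future work}
\label{concl}
For semialgebraic set-valued drifts, a convergence proof based on a continuous semialgebraic Lyapunov function carries a polynomial rate with it. For this class, this answers the sample complexity question raised in \cite{yb}. Semialgebraicity cannot simply be dropped for either the drift or the Lyapunov function, and exponential stability of the mean field is no substitute.

Our exponents come from (S3) and are compounded over at most $d+1$ levels of strata. We have not estimated them. It would be useful to bound them in terms of the dimension and the degrees, and to find their correct order for piecewise affine data. The noise enters the proofs of Theorems \ref{rate} and \ref{expo} only through the partial sums in Lemma \ref{noise}, which suggests extensions to other noise models. A further question is which rates hold for data defined with the exponential function, where (S3) fails.

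\appendix
\section{Facts from semialgebraic geometry}
\label{sa}
The following can be found in \cite{bcr} and \cite{vddm}.
\begin{itemize}
\item[(S1)] (Tarski--Seidenberg.) A set defined by a first-order formula built from semialgebraic sets, with quantifiers over real variables, is semialgebraic. This applies to closures, distance functions, tangent spaces and differentials. A semialgebraic subset of $\R$ is a finite union of points and intervals.
\item[(S2)] Let $Y$ be a nonempty semialgebraic set of dimension $k$, and let $f:Y\to\R$ be semialgebraic. There is a semialgebraic embedded $C^1$ manifold $S$ of dimension $k$, open in $Y$, such that $f|_S$ is $C^1$ and $\dim(Y\setminus S)<k$. Taking the closure of a semialgebraic set preserves its dimension. A semialgebraic subset of a $k$-dimensional semialgebraic manifold has empty interior if and only if its dimension is less than $k$. The empty set has negative dimension.
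\item[(S3)] Let $P\subseteq(0,1)^2$ be semialgebraic. Suppose that for every $r$ we have $(r,s)\in P$ for all sufficiently small $s$. Then there is an integer $p\geq1$ such that $(r,s)\in P$ whenever $r$ is small and $0<s\leq r^p$. To see this, note that $s_0(r):=\sup\{s':\{r\}\times(0,s')\subseteq P\}$ is positive and semialgebraic. Then apply to $x\mapsto1/s_0(1/x)$ the fact that a semialgebraic function of one variable is bounded by a power at infinity \cite[Prop.~2.6.1]{bcr}.
\item[(S4)] ({\L}ojasiewicz inequality \cite[Cor.~2.6.7]{bcr}.) Let $f$ and $g$ be continuous semialgebraic functions on a compact semialgebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|f|\geq\kappa|g|^m$ for some $\kappa>0$ and $m\geq1$.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{bhs} M. Bena\"im, J. Hofbauer and S. Sorin, ``Stochastic approximations and differential inclusions,'' \emph{SIAM J. Control Optim.}, vol.~44, pp.~328--348, 2005.
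\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{bdls} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol.~18, pp.~556--572, 2007.
\bibitem{blmp} J. Bolte, T. Le, \'E. Moulines and E. Pauwels, ``Inexact subgradient methods for semialgebraic functions,'' preprint, 2024.
\bibitem{borkarlkp} V. S. Borkar, ``On the lock-in probability of stochastic approximation,'' \emph{Combin. Probab. Comput.}, vol.~11, pp.~11--20, 2002.
\bibitem{borkartxt} V. S. Borkar, \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.
\bibitem{bressanhong} A. Bressan and Y. Hong, ``Optimal control problems on stratified domains,'' \emph{Netw. Heterog. Media}, vol.~2, pp.~313--331, 2007.
\bibitem{chenmag} Z. Chen and S. T. Maguluri, ``Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework,'' arXiv:2605.31309, 2026.
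\bibitem{chzhen} E. Chzhen and S. Schechtman, ``On convergence rates of subgradient descent on semialgebraic functions,'' arXiv:2604.17060, 2026.
\bibitem{cls} F. H. Clarke, Yu. S. Ledyaev and R. J. Stern, ``Asymptotic stability and smooth Lyapunov functions,'' \emph{J. Differential Equations}, vol.~149, pp.~69--114, 1998.
\bibitem{danpang} A. Daniilidis and J. C. H. Pang, ``Continuity and differentiability of set-valued maps revisited in the light of tame geometry,'' \emph{J. London Math. Soc.}, vol.~83, pp.~637--658, 2011.
\bibitem{daspan} C. Daskalakis and Q. Pan, ``A counter-example to Karlin's strong conjecture for fictitious play,'' in \emph{Proc. FOCS}, 2014, pp.~11--20.
\bibitem{davisdrus} D. Davis and D. Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol.~29, pp.~207--239, 2019.
\bibitem{ddkl} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee, ``Stochastic subgradient method converges on tame functions,'' \emph{Found. Comput. Math.}, vol.~20, pp.~119--154, 2020.
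\bibitem{vddm} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, pp.~497--540, 1996.
\bibitem{gastgaujal} N. Gast and B. Gaujal, ``Markov chains with discontinuous drifts have differential inclusion limits,'' \emph{Performance Evaluation}, vol.~69, pp.~623--642, 2012.
\bibitem{hammond} J. H. Hammond, \emph{Solving asymmetric variational inequality problems and systems of equations with generalized nonlinear programming algorithms}. Ph.D. thesis, MIT, 1984.
\bibitem{hofsan} J. Hofbauer and W. H. Sandholm, ``Stable games and their dynamics,'' \emph{J. Econom. Theory}, vol.~144, pp.~1665--1693, 2009.
\bibitem{hofsor} J. Hofbauer and S. Sorin, ``Best response dynamics for continuous zero-sum games,'' \emph{Discrete Contin. Dyn. Syst. Ser. B}, vol.~6, pp.~215--224, 2006.
\bibitem{laisong} L. Lai and M. Song, ``On the diameter of subgradient sequences in o-minimal structures,'' preprint, 2025.
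\bibitem{nguyenmag} H. H. Nguyen and S. T. Maguluri, ``Stochastic approximation for nonlinear discrete stochastic control: Finite-sample bounds,'' arXiv:2304.11854, 2023.
\bibitem{robinson} J. Robinson, ``An iterative method of solving a game,'' \emph{Ann. of Math.}, vol.~54, pp.~296--301, 1951.
\bibitem{shapiro} H. N. Shapiro, ``Note on a computation method in the theory of games,'' \emph{Comm. Pure Appl. Math.}, vol.~11, pp.~587--593, 1958.
\bibitem{yb} V. G. Yaji and S. Bhatnagar, ``Analysis of stochastic approximation schemes with set-valued maps in the absence of a stability guarantee and their stabilization,'' arXiv:1701.07590, 2017.
\end{thebibliography}
\end{document}
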